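# Cross validation in ridge regression with unknown correlations: four sessions are necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing corrections to cross validation for correlated samples rely on a model of the correlations. We determine what is needed when there is no such model. The data consist of $m$ independent sessions, each with $T$ samples in $O(T)$ dimensions. The joint law of the covariates and labels within a session is unknown, and is restricted only by a Poincaré inequality and norm bounds. We prove that, as $T\to\infty$, the out-of-sample risk of ridge regression on the pooled data can be estimated consistently over this class if and only if $m\ge4$. For centered Gaussian sessions with arbitrary bounded covariance, the condition is $m\ge2$. At and above these thresholds, an explicit polynomial-time estimator, which we call FreeCV, recovers the risk. It also predicts the risk for any fixed larger number of sessions. Below the thresholds, every estimator fails. The numbers four and two arise from the linear independence of noncrossing partitions.

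## I. Introduction

For independent samples, generalized cross validation (GCV) estimates the out-of-sample risk of ridge regression from the training data alone, and it remains exact in high dimensions [2, 3]. Atanasov, Zavatone-Veth and Pehlevan [1] showed that it fails when samples are correlated. For Gaussian designs $X=K^{1/2}Z\Sigma^{1/2}$, they derived an asymptotically exact replacement, the CorrGCV. It takes the spectrum of the sample correlation matrix $K$ as an input, and it needs the label noise to have the same correlations as the covariates. They found an obstruction to a GCV formula when the two differ, and left non-separable and non-Gaussian data open.

Other results also assume a structure for the dependence. Luo, Li and Sur [4] estimate the risk for right-rotationally invariant designs. Moniri and Hassani [5] prove universality for separable designs. Lahiry and Tieplova [6] treat independent Gaussian columns with finitely many temporal covariances. Corrected cross validation [7] uses a covariance model, and gapped cross validation [8] uses an ordering along which dependence decays.

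This leaves a basic question: can the risk be estimated when the dependence is unknown? Many experiments provide a few independent repetitions, such as recording sessions or runs of a climate model. One can hold out a whole session. But this estimates the risk of training on $m-1$ sessions rather than $m$, and in high dimensions that bias does not vanish [9].

Here we find the exact number of sessions needed to remove it:

| Law of a session | No consistent estimator | Error $O(T^{-c/\log\log T})$ | Error $O(T^{-c})$ |
|---|---|---|---|
| Centered Gaussian | $m=1$ | $m=2$ | $m\ge3$ |
| General | $m\le3$ | $m=4$ | $m\ge5$ |

The positive results need no stationarity, separability or linear teacher, and no relation between the noise and covariate correlations. The negative results hold for all estimators.

Our starting point is the noncrossing expansion used in [1]. Instead of evaluating the diagrams in a model, we regard their values as unknown parameters and estimate them by least squares. The linear independence that permits this is classical in the theory of Temperley–Lieb algebras and quantum groups [13, 14], and also appears in the free de Finetti theorem [15]. Estimating spectral quantities through polynomial statistics is familiar for independent samples [16]. Our contribution is the pair of statistical thresholds: the estimator that attains them, and the constructions showing that they cannot be lowered.

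## II. Setup and notation

A **session** is a random pair $\omega=(X,y)\in\mathbb R^{T\times N}\times\mathbb R^T$ whose rows are samples. We absorb a factor $T^{-1/2}$ into both $X$ and $y$. Let $\omega_0,\omega_1,\dots$ be independent copies, of which we observe $\omega_1,\dots,\omega_m$. Ridge regression on $M$ sessions gives

$$\hat w_M=\arg\min_w\ \frac1M\sum_{i=1}^M\|y_i-X_iw\|^2+\lambda\|w\|^2 .$$

Its out-of-sample risk and mean risk are

$$R_{out}(\hat w_M)=\mathbb E_{\omega_0}\|y_0-X_0\hat w_M\|^2,\qquad R_M=\mathbb E\,R_{out}(\hat w_M).$$

The case $M=m$ concerns the predictor that we actually fit, and $M>m$ extrapolates the learning curve.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Gradients and Lipschitz constants refer to the latter. We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}$ for the normalized trace.

**Definition II.1.** Fix $L\ge2$. The class $\mathcal P_T(L)$ consists of all session laws with $N\le LT$ such that

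$$\operatorname{Var}f(\omega)\le\frac{L^2}{T}\,\mathbb E\|\nabla f(\omega)\|^2\tag{1}$$

for all smooth bounded Lipschitz $f$, and

$$\mathbb E\|X-\mathbb EX\|\le L,\qquad\mathbb E\|y\|\le L.\tag{2}$$

The class $\mathcal G_T(L)$ consists of the centered Gaussian laws in $\mathcal P_T(L)$.

Suppose that $\sqrt T\,\omega$ is an $O(1)$-Lipschitz function of a standard Gaussian vector and $N=O(T)$. Then (1) holds for some constant $L$, and a net argument gives the first bound in (2). The class $\mathcal G$ therefore contains the model of [1] whenever the three covariance matrices are bounded, with matched or mismatched noise. The class $\mathcal P$ also allows nonlinear features and labels.

The mean $\mathbb EX$ is unrestricted. This matters because uncentered features, such as ReLU features, typically have $\|\mathbb EX\|\to\infty$.

Throughout, $L,\lambda,m,M$ are fixed, $\lambda>0$ and $T\ge16$. The positive constants $C,c$ depend only on these four fixed parameters and may change from line to line.

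## III. Deterministic equivalences

We first introduce the two tools behind the estimator.

### A. Words in independent sessions

A **letter** is a matrix-valued function $a$ of one session, with dimensions at most $\max(T,N)$. We put $|a|_*=\sup\|a\|+\operatorname{Lip}(a)$. Given letters $a^1,\dots,a^k$ whose product is a scalar, the corresponding **word** is

$$W(\mathbf i)=a^1(\omega_{i_1})\cdots a^k(\omega_{i_k}),\qquad\mathbf i=(i_1,\dots,i_k).$$

Let $NC(k)$ be the set of noncrossing partitions of $\{1,\dots,k\}$, and $NC_2(k)$ the subset of pairings. Put $\mathbf 1_\pi(\mathbf i)=1$ if $\mathbf i$ is constant on every block of $\pi$, and $\mathbf 1_\pi(\mathbf i)=0$ otherwise. We treat two cases together:

- In the **general case**, the law is in $\mathcal P_T(L)$, and we set $\mathcal D_k=NC(k)$ and $\delta=\sqrt m$.
- In the **Gaussian case**, the law is in $\mathcal G_T(L)$, and we set $\mathcal D_k=NC_2(k)$ and $\delta=m$.

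**Lemma III.1.** In the general case, suppose that all letters satisfy $|a^j|_*\le C$. In the Gaussian case, suppose that they belong to $\{X,X^\top,y,y^\top\}$ and that $k\le T$. Then there are deterministic numbers $\kappa_\pi$ such that, for every $\mathbf i$,

$$\mathbb E\Big|W(\mathbf i)-\sum_{\pi\in\mathcal D_k}\kappa_\pi\mathbf 1_\pi(\mathbf i)\Big|\le\frac{C^k}{\sqrt T}.$$

*Proof.* See Appendix B.1. ∎

This is a quantitative form of asymptotic freeness over the deterministic matrices. For Gaussian matrices and sums of independent matrices, see [10–12]. The point for us is that $\kappa_\pi$ does not depend on which sessions are used.

### B. Recovering the coefficients

**Lemma III.2.** Suppose that $\delta\ge2$. Write $\delta=z+1/z$ with $0<z\le1$, and put $\Lambda_k=1+z+\dots+z^k$. For all real coefficients $\kappa_\pi$,

$$\sum_{\pi\in\mathcal D_k}|\kappa_\pi|\le(2\delta\Lambda_k)^k\,\Big\|\sum_{\pi\in\mathcal D_k}\kappa_\pi\mathbf 1_\pi\Big\|_{\ell^2(\{1,\dots,m\}^k)} .$$

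*Proof.* See Appendix B.2. ∎

The condition $\delta\ge2$ means $m\ge4$ in the general case and $m\ge2$ in the Gaussian case. Under it, the least-squares fit

$$\hat\kappa=\arg\min_\kappa\sum_{\mathbf i\in\{1,\dots,m\}^k}\Big(W(\mathbf i)-\sum_{\pi\in\mathcal D_k}\kappa_\pi\mathbf 1_\pi(\mathbf i)\Big)^2$$

is unique and uses only observed sessions. We define the **extension** of the word by

$$\boxed{\ \widehat W(\mathbf j)=\sum_{\pi\in\mathcal D_k}\hat\kappa_\pi\mathbf 1_\pi(\mathbf j).\ }\tag{3}$$

This makes sense even when $\mathbf j$ refers to sessions that were never observed.

## IV. Predicting an independent session

### A. Warm-up: one session

Take $N=T$, and let $Z$ have independent $\mathcal N(0,1/T)$ entries. Let $K$ have a fixed spectrum with $\operatorname{tr}K=1$ and uniformly random eigenvectors. The design $K^{1/2}Z$ has correlated samples and white features. The design $ZK^{1/2}$ has independent samples and correlated features.

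After averaging over the eigenvectors, these two designs have the same law, although their risks differ. Efron [17] discussed this confounding of row and column correlations.

A second session with the same $K$ separates them. Indeed, $\mathbb E\operatorname{tr}[X_1^\top X_1X_2^\top X_2]$ equals $1$ in the first model and $\operatorname{tr}K^2$ in the second. The next theorem shows that two sessions remove every ambiguity about the risk of centered Gaussian data, and that four do so in general.

### B. Estimation at and above the threshold

Let $\hat R_M$ be the **FreeCV** estimator. It is obtained by approximating the test loss by a polynomial and replacing each word by its extension. Section V gives the explicit procedure.

**Theorem IV.1.** Suppose that the law is in $\mathcal P_T(L)$ and $m\ge4$, or that it is in $\mathcal G_T(L)$ and $m\ge2$. For every fixed $M\ge1$,

$$\mathbb E|\hat R_M-R_M|\le\epsilon_T:=\begin{cases}CT^{-c/\log\log T},&\delta=2,\\ CT^{-c},&\delta>2.\end{cases}$$

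Moreover, every law in $\mathcal P_T(L)$ satisfies $\mathbb E|R_{out}(\hat w_M)-R_M|\le CT^{-c}$.

*Proof.* See Appendix B.3. ∎

Taking $M=m$, we obtain a consistent estimate of the risk of the fitted predictor itself. This also allows us to tune the ridge.

**Corollary IV.2.** Under the same assumptions, fix $0<\lambda_0<\lambda_1$. Let $\hat\lambda$ minimize $\hat R_m(\lambda)$ over $\lceil\epsilon_T^{-1/2}\rceil+1$ equally spaced points of $[\lambda_0,\lambda_1]$. With constants that now depend on this interval,

$$\mathbb E\,R_{out}\big(\hat w_m(\hat\lambda)\big)\le\min_{\lambda\in[\lambda_0,\lambda_1]}R_m(\lambda)+C\sqrt{\epsilon_T}.$$

*Proof.* See Appendix B.3. ∎

### C. Impossibility below the threshold

The failure of Lemma III.2 for small $m$ only rules out one method. The following theorem rules out all of them.

**Theorem IV.3.** Let $M\ge m$. Suppose that $\mathcal C_T=\mathcal P_T(L)$ and $m\le3$, or that $\mathcal C_T=\mathcal G_T(L)$ and $m=1$. Then

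$$\liminf_{T\to\infty}\ \inf_{\hat R}\ \sup_{\mathcal C_T}\ \mathbb E|\hat R(\omega_1,\dots,\omega_m)-R_M|>0,$$

where the infimum is over all measurable estimators.

*Proof.* See Appendix C. ∎

By the last assertion of Theorem IV.1, the same holds with $R_{out}(\hat w_M)$ as the target.

The delicate case is $m=3$. When the mean is unknown, only the differences between sessions are informative about the fluctuations. We use an identity of degree six that exchanges rows and columns for any three matrices summing to zero. From it we build a family of non-Gaussian laws along which the distribution of these differences is almost constant, while the risk changes.

## V. Algorithmic implementation

FreeCV is computed in four steps. We denote a letter evaluated on session $i$ by a subscript $i$.

First, we precondition to deal with the unrestricted mean. In the general case, introduce the letters $P=(X^\top X+\lambda)^{-1/2}$ and $Q=XP$, and put

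$$F_i=Q_1+(X_i-X_1)P_1,\qquad0\le i\le M.\tag{4}$$

In the Gaussian case, put $P=I$ and $F_i=X_i$. In both cases the value of $F_i$ is $X_iP_1$. The test residual $r=y_0-X_0\hat w_M$ is therefore

$$r=y_0-F_0H^{-1}\frac1M\sum_{i=1}^MF_i^\top y_i,\qquad H=\frac1M\sum_{i=1}^MF_i^\top F_i+\lambda P_1^2.\tag{5}$$

Second, set $\beta=2+\lambda+32L^2(1+1/\lambda)$. Define $r_\ell$ by replacing $H^{-1}$ in (5) with

$$\frac1\beta\sum_{j=0}^{\ell-1}(I-H/\beta)^j.$$

We take $\ell=\lceil c_0\log T/\log\log T\rceil$ if $\delta=2$ and $\ell=\lceil c_0\log T\rceil$ if $\delta>2$, where $c_0$ is a small constant.

Third, expand $r_\ell^\top r_\ell$ formally, without using any relation between letters:

$$\|r_\ell\|^2=\sum_s\alpha_sW_s(\mathbf j_s).\tag{6}$$

There are at most $C^\ell$ terms, each word has length at most $C\ell$, and $\sum_s|\alpha_s|\le C^\ell$.

Fourth, replace every word by its extension:

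$$\boxed{\ \hat R_M=\sum_s\alpha_s\widehat W_s(\mathbf j_s),\quad\text{truncated to }[0,R_{\max}].\ }$$

Here $R_{\max}$ is the constant upper bound on $R_M$ obtained from (10) below.

Since $\ell=O(\log T)$, there are polynomially many least-squares problems, each of polynomial size. Apart from the choice of case, the only information about the law that we use is the bound $L$. If $L$ is unknown, letting it increase sufficiently slowly with $T$ preserves consistency, because the classes are nested.

## VI. Conclusion

We have shown that a fixed number of independent repetitions can replace knowledge of the correlations, and we have determined that number. Two sessions overcome the mismatch obstruction of [1] without an estimate of $K$. Four sessions suffice without Gaussianity, and three do not.

Several questions remain. Our exponents $c$ are small, and we claim neither optimal rates nor good performance at moderate $T$. The ridge is fixed and positive, and (1) excludes long memory with unbounded spectral density. Finally, our lower bounds for $m=2$ and $m=3$ use a large unknown mean. We do not know whether three sessions suffice under the additional assumption that $\|\mathbb EX\|$ is bounded.

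## Appendix A: Review of free probability and concentration

**Freeness with amalgamation** [18; see also 15]. Let $\mathcal B\subset\mathcal A$ be unital algebras, and let $\mathbb E:\mathcal A\to\mathcal B$ be a unital $\mathcal B$-bimodule map. Take copies $\mathcal A_i$ of $\mathcal A$. A product $p_1\cdots p_k$ is **reduced** if $p_j\in\mathcal A_{i_j}$, $\mathbb Ep_j=0$ and $i_j\ne i_{j+1}$ for all $j$.

The free product of the $\mathcal A_i$ over $\mathcal B$ carries a $\mathcal B$-valued expectation $\mathbb E^*$ that extends $\mathbb E$ and vanishes on reduced products. Its mixed free cumulants vanish, so that

$$\mathbb E^*[a^1_{i_1}\cdots a^k_{i_k}]=\sum_{\pi\in NC(k)}\mathbf 1_\pi(\mathbf i)\,\kappa_\pi[a^1,\dots,a^k].\tag{7}$$

The nested cumulants $\kappa_\pi[a^1,\dots,a^k]\in\mathcal B$ do not depend on $\mathbf i$.

**Concentration** [19]. Put $v=L/\sqrt T$. Inequality (1) holds with the same constant for any finite family of independent sessions. It implies that a $1$-Lipschitz function satisfies $\operatorname{Var}f\le v^2$ and $\mathbb P(|f-\mathbb Ef|>u)\le Ce^{-cu/v}$. For Gaussian laws the tail is at most $2e^{-u^2/2v^2}$.

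**Matrix functions.** A Lipschitz scalar function, applied to symmetric matrices, has the same Lipschitz constant in Frobenius norm. The Frobenius projection onto an operator-norm ball is $1$-Lipschitz.

## Appendix B: Deferred proofs of the upper bounds

### B.1 Deterministic equivalents for words

We prove Lemma III.1. Pad all letters with zeros to size $n\times n$, where $n=\max(T,N)$. Put $\sigma=v\sqrt n\le L^{3/2}$. Let $\mathcal A$ be the algebra of letters with $|a|_*<\infty$, and let $\mathcal B$ be the constant matrices. The norm $|\cdot|_*$ is submultiplicative.

**Reduced products.** Consider reduced products of letters $p_j=p_j(\omega_{i_j})$ with $|p_j|_*\le1$. Let $e_k$ be the supremum of

$$\big(\mathbb E\|\mathbb E[p_1\cdots p_k\mid\omega_s]\|_F^2\big)^{1/2}$$

over these products and over $s\ne i_1$. We claim that

$$e_k\le v(4+4\sigma)^k.\tag{8}$$

By mollifying and recentering, we may assume that the letters are smooth. Write $i=i_1$, and let $\partial_\alpha$ denote derivatives in the coordinates of $\omega_i$.

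We use a Stein kernel, constructed as in [20]. If $h(\omega_i)$ is centered, (1) shows that the functional $\nabla f\mapsto\mathbb E[hf]$ has norm at most $v\|h\|_{L^2}$ on gradients. The Riesz theorem represents it by a vector field that depends linearly on $h$. Applying this to the entries of $p_1$, we obtain matrices $\tau_\alpha(\omega_i)$ such that

$$\mathbb E[p_1f]=\sum_\alpha\mathbb E[\tau_\alpha\partial_\alpha f],\qquad\mathbb E\sum_\alpha\|U^\top\tau_\alpha\|_F^2\le v^2\,\mathbb E\|U^\top p_1\|_F^2\le v^2\|U\|_F^2$$

for every deterministic $U$. In particular, $\mathbb E\sum_\alpha\|\tau_\alpha\|_F^2\le\sigma^2$.

Now take $U=U(\omega_s)$ with $\mathbb E\|U\|_F^2\le1$. It is independent of $\tau$. With $B_j=p_2\cdots p_{j-1}$ and $G_j=p_{j+1}\cdots p_k$, we have

$$\mathbb E\langle U,p_1\cdots p_k\rangle=\sum_{j\ge3:\ i_j=i}\mathbb E\Big\langle U,\sum_\alpha\tau_\alpha B_j(\partial_\alpha p_j)G_j\Big\rangle.$$

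Split $B_j=\Delta+B^\circ$, where $\Delta=\mathbb E[B_j\mid\omega_i]$. Since $i_2\ne i$, we have $\mathbb E\|\Delta\|_F^2\le e_{j-2}^2$.

The derivative of $p_j$ is a contraction, and the map $Y\mapsto\Delta Y$ has squared Hilbert–Schmidt norm $n\|\Delta\|_F^2$. Hence $\sum_\alpha\|\Delta\,\partial_\alpha p_j\|_F^2\le n\|\Delta\|_F^2$. By Cauchy–Schwarz, $\Delta$ contributes at most $\sigma e_{j-2}$.

For the other part, put $Y=\sum_\alpha\tau_\alpha B^\circ\partial_\alpha p_j$. Its entries are $Y_{ad}=\langle\Gamma^{ad},B^\circ\rangle$, where

$$\Gamma^{ad}_{bc}=\sum_\alpha(\tau_\alpha)_{ab}(\partial_\alpha p_j)_{cd},\qquad\sum_{a,d}\|\Gamma^{ad}\|_F^2\le\sum_\alpha\|\tau_\alpha\|_F^2.\tag{9}$$

The inequality again uses that the derivative of $p_j$ is a contraction. The $\Gamma^{ad}$ depend only on $\omega_i$, and $B_j$ is $k$-Lipschitz in the other sessions. Applying (1) conditionally on $\omega_i$ gives $\mathbb E\|Y\|_F^2\le k^2v^2\sigma^2$. Thus $B^\circ$ contributes at most $kv\sigma$.

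Taking the supremum over $U$ yields

$$e_k\le\sigma\sum_{j=3}^k(e_{j-2}+kv),$$

and (8) follows by induction.

**General words.** Rescale so that $|a^j|_*\le1$, and write $a^\circ=a-\mathbb Ea$. Multiplying a reduced product on the left by a letter $a$ gives

$$a\,p_1p_2\cdots=\begin{cases}a^\circ p_1p_2\cdots+(\mathbb E[a]\,p_1)\,p_2\cdots,&a\text{ and }p_1\text{ in different sessions},\\ (ap_1)^\circ p_2\cdots+(\mathbb E[ap_1]\,p_2)\,p_3\cdots,&a\text{ and }p_1\text{ in the same session}.\end{cases}$$

Each term on the right is reduced or constant. For a constant $B$ we use $aB=a^\circ B+\mathbb E[a]B$.

By induction, a word of length $k$ equals a constant $B$ plus a combination of reduced products. Their letters have norm at most one, and the absolute coefficients sum to at most $3^k$. The same identities hold in the free product, so $B$ is given by (7).

By (8), $\|\mathbb EW-B\|_F\le v(12+12\sigma)^k$. The scalar word is $k$-Lipschitz, so its variance is at most $k^2v^2$. This proves the general case.

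**Gaussian words.** The letters are now linear. By Gaussian concentration, $\mathbb E\|a^j\|^p\le A^p$ for $p\le4T$, where $A\ge1$ is a constant. Gaussian integration by parts gives

$$\mathbb EW=\sum_{j\ge2:\ i_j=i_1}\mathbb E[\eta_j(B_j)G_j],\qquad\eta_j(B)=\sum_\alpha\tau_\alpha B\,\partial_\alpha a^j.$$

Here $B_j$ and $G_j$ are the subwords before and after $a^j$, as above. The matrices $\tau_\alpha=\mathbb E[a^1\omega_\alpha]$ are deterministic and satisfy $\sum_\alpha\|\tau_\alpha\|_F^2\le A^2\sigma^2$. For deterministic $B$ we have $\eta_j(B)=\mathbb E[a^1Ba^j]$, so $\|\eta_j(B)\|\le A^2\|B\|$.

By (9) and the Gaussian Poincaré inequality, replacing $B_j$ with $\mathbb EB_j$ costs at most $C^kv$. Up to this error in operator norm,

$$\mathbb EW=\sum_{j\ge2:\ i_j=i_1}\eta_j(\mathbb EB_j)\,\mathbb EG_j.$$

The exact solution of this recursion has the form $\sum_{\pi\in NC_2(k)}\mathbf 1_\pi(\mathbf i)\kappa_\pi$ and has norm at most $(2A)^k$. Its largest distance $e'_k$ from $\mathbb EW$, over words of length $k$, therefore satisfies

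$$e'_0=0,\qquad e'_k\le C^kv+2\sum_{j=2}^k(2A)^je'_{k-j}.$$

Thus $e'_k\le C^kv$ with a larger $C$. Finally, the Poincaré inequality and the moment bounds give $\operatorname{Var}W\le C^kv^2$. ∎

### B.2 Quantitative linear independence

We prove Lemma III.2, starting with noncrossing pairings $\pi,\pi'$ of $2k$ points. Draw $\pi$ above a line and $\pi'$ below it, and let $\mathrm{lp}(\pi,\pi')$ be the number of loops. We claim that

$$\sum_{\pi,\pi'}\kappa_\pi\kappa_{\pi'}\,\delta^{\mathrm{lp}(\pi,\pi')}\ge(2\Lambda_k)^{-2k}\|\kappa\|_1^2.\tag{$*$}$$

Let $\uparrow,\downarrow$ be an orthonormal basis of $\mathbb R^2$. Associate with an arc the tensor $\cap=\,\uparrow\downarrow+z\downarrow\uparrow$ on its two endpoints. Let $u_\pi\in(\mathbb R^2)^{\otimes2k}$ be the product over the arcs of $\pi$.

In $\langle u_\pi,u_{\pi'}\rangle$, each loop contributes a sum over its two orientations, with a factor $z$ for each counterclockwise arc. A simple loop has total turning $\pm2\pi$. A loop with $2j$ arcs therefore contributes $z^{j-1}+z^{j+1}$, and

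$$\langle u_\pi,u_{\pi'}\rangle=z^k\delta^{\mathrm{lp}(\pi,\pi')}.$$

We use the diagram basis of Frenkel and Khovanov [21]. A **standard diagram** consists of noncrossing arcs and unpaired points. No unpaired point lies under an arc, and the unpaired points read $\downarrow\cdots\downarrow\uparrow\cdots\uparrow$. Matching brackets, with $\uparrow$ as the opening bracket, shows that there are exactly $2^p$ standard diagrams on $p$ points.

Expand a monomial in the arrows from left to right. Appending $\uparrow$ keeps a diagram standard. When we append $\downarrow$, we apply the following identity to the unpaired points:

$$\uparrow^b\downarrow\ =\ \sum_{j=0}^{b-1}(-z)^j\uparrow^{b-1-j}\cap\uparrow^j\ +\ (-z)^b\downarrow\uparrow^b.$$

All resulting diagrams are standard. The standard diagrams therefore span, and so they form a basis. Moreover, a monomial with $k$ arrows of each kind has coefficients of $\ell^1$ norm at most $\Lambda_k^k$ in this basis.

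The vector $u=\sum_\pi\kappa_\pi u_\pi$ is a combination of at most $4^k$ such monomials, and each $u_\pi$ is standard. Hence $\|\kappa\|_1\le\Lambda_k^k\,2^k\|u\|_2$. Since $z\le1$, this proves $(*)$.

In the Gaussian case, $\langle\mathbf 1_\pi,\mathbf 1_{\pi'}\rangle=m^{\mathrm{lp}(\pi,\pi')}$, and we apply $(*)$ with $k/2$ in place of $k$.

In the general case, $\langle\mathbf 1_\pi,\mathbf 1_{\pi'}\rangle=m^{|\pi\vee\pi'|}$, where the join is taken among all partitions. Thickening the blocks and taking their boundaries gives a bijection $\pi\mapsto\tilde\pi$ from $NC(k)$ to $NC_2(2k)$ [22].

Form the planar graph with the blocks of $\pi$ above the line, the blocks of $\pi'$ below it, and one edge through each of the $k$ points. It has $|\pi\vee\pi'|$ components, and the loops are the boundary curves of its thickening. Euler's formula gives

$$\mathrm{lp}(\tilde\pi,\tilde\pi')=k+2|\pi\vee\pi'|-|\pi|-|\pi'|.$$

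Applying $(*)$ with $\delta=\sqrt m$ to the coefficients $\delta^{|\pi|-k/2}\kappa_\pi$ proves the lemma. ∎

### B.3 Consistency of FreeCV

We prove Theorem IV.1 and Corollary IV.2.

**A bound that does not involve the mean.** Use the general-case definitions in (5), which are valid for every law. Put $D=\max_{0\le i\le M}\|X_i-X_1\|$. We have $\|X_iw\|^2\le2\|X_1w\|^2+2D^2\|w\|^2$, and the same holds with $i$ and $1$ exchanged. Consequently,

$$(2+2D^2/\lambda)^{-1}\preceq H\preceq2+2D^2/\lambda,\qquad\|F_i\|\le1+D/\sqrt\lambda.$$

It follows that

$$\|r\|\le C(1+D)^4\max_{0\le i\le M}\|y_i\|.\tag{10}$$

By (2) and concentration, $\mathbb E\|r\|^4\le C$. In particular, $R_M=\mathbb E\|r\|^2\le R_{\max}$ for a constant $R_{\max}$.

**Polynomial approximation.** Let $\mathcal E$ be the event that $\|X_i-\mathbb EX\|\le2L$ and $\|y_i\|\le2L$ for all $0\le i\le\max(m,M)$. Then $\mathbb P(\mathcal E^c)\le Ce^{-c\sqrt T}$. On $\mathcal E$, in both cases, the $F_i$ are bounded and $\beta^{-1}\preceq H\preceq\beta$. Hence

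$$\big|\|r\|^2-\|r_\ell\|^2\big|\le Ce^{-c\ell}\qquad\text{on }\mathcal E.$$

**Removing the mean.** In the general case, we claim that $\hat R_M$ is unchanged if the letter $X$ is replaced by $X-\mathbb EX$, while $P$ and $Q$ are left as they are.

Let $J_p$ average an array on $\{1,\dots,m\}^k$ over its $p$th index. It maps $\mathbf 1_\pi$ to a multiple of $\mathbf 1_{\pi'}$, where $\pi'\in NC(k)$ is obtained by making $p$ a singleton. Being self-adjoint, $J_p$ commutes with the orthogonal projection onto the span of the $\mathbf 1_\pi$.

Suppose that $W(\mathbf i)$ does not depend on $i_p$. Its projection is then fixed by $J_p$. By linear independence, $\hat\kappa$ is supported on partitions in which $p$ is a singleton. Therefore $\widehat W(\mathbf j)$ does not depend on $j_p$.

Now write $X=(X-\mathbb EX)+\mathbb EX$ at each position where $X$ or $X^\top$ occurs. By (4), every such position enters (6) through a difference between two values of its index. The extension is linear in $W$, so all terms containing $\mathbb EX$ cancel. This proves the claim.

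**Bounded letters.** In the general case, replace the letters $X$ and $y$ by the projections of $X-\mathbb EX$ and $y$ onto the operator-norm balls of radius $2L$. The letters $P$ and $Q$ already have bounded $|\cdot|_*$. Indeed, they are blocks of the functions $(x^2+\lambda)^{-1/2}$ and $x(x^2+\lambda)^{-1/2}$ applied to $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. In the Gaussian case, make no replacement.

Let $\check r_\ell$ be the resulting residual, and let $\check R$ be the resulting estimator before truncation. On $\mathcal E$ they agree with the original quantities. In both cases $\mathbb E\|\check r_\ell\|^4\le C^\ell$, so

$$\mathbb E\big|\|r\|^2-\|\check r_\ell\|^2\big|\le Ce^{-c\ell}+C^\ell e^{-c\sqrt T}.\tag{11}$$

**Estimation error.** Lemma III.1 now applies to each word. Orthogonal projection is a contraction, so Lemma III.2 gives

$$\mathbb E\|\hat\kappa-\kappa\|_1\le(2\delta\Lambda_k)^k\,\mathbb E\Big\|W-\sum_\pi\kappa_\pi\mathbf 1_\pi\Big\|_{\ell^2}\le\frac{(C\Lambda_k)^k}{\sqrt T}.$$

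Using Lemma III.1 once more, at the index $\mathbf j$, we get $\mathbb E|\widehat W(\mathbf j)-\mathbb EW(\mathbf j)|\le(C\Lambda_k)^k/\sqrt T$.

Sum this over (6), and use (11) together with $|\hat R_M-R_M|\le|\check R-R_M|+R_{\max}\mathbf 1_{\mathcal E^c}$. The result is

$$\mathbb E|\hat R_M-R_M|\le Ce^{-c\ell}+\frac{(C\Lambda_{C\ell})^{C\ell}}{\sqrt T}.$$

If $\delta=2$, then $\Lambda_k=k+1$. If $\delta>2$, then $\Lambda_k\le(1-z)^{-1}$. For small $c_0$, our choices of $\ell$ make the second term at most $CT^{-1/4}$. This gives the two stated rates.

For the last assertion of the theorem, Jensen's inequality, (11) and Lemma III.1 give

$$\mathbb E|R_{out}(\hat w_M)-R_M|\le\mathbb E\big|\|r\|^2-R_M\big|\le Ce^{-c\ell}+C^\ell/\sqrt T.$$

Here we take $\ell=\lceil c_0\log T\rceil$.

**Tuning.** All constants can be chosen uniformly for $\lambda\in[\lambda_0,\lambda_1]$. The derivative

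$$\partial_\lambda r=F_0H^{-1}P_1^2H^{-1}\frac1M\sum_{i=1}^MF_i^\top y_i$$

has bounded second moment, by the argument for (10). Hence $R_m(\lambda)$ is $C$-Lipschitz. On a grid of $J$ points, the expected sum of the estimation errors is at most $CJ\epsilon_T$, and the discretization error is at most $C/J$. The corollary follows. ∎

## Appendix C: Proof of the lower bounds

We prove Theorem IV.3. In this appendix $n=T$, and a **Ginibre matrix** is an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. Its norm exceeds $3$ with probability at most $e^{-n/2}$.

It suffices to construct two priors on the class with the following properties:

1. The two laws of the observed data have total variation distance $o(1)$.
2. The two prior means of $R_M$ differ by at least a constant $c>0$.

Indeed, we may truncate any estimator to $[0,R_{\max}]$. Its means under the two priors then differ by $o(1)$, so its error under one of them is at least $c/2-o(1)$.

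### C.1 From random matrices to regression problems

Let $b_0,\dots,b_M$ be $n\times n$ matrices that are i.i.d. conditionally on a latent variable. In each construction below, $b_i$ is conditionally a $C$-Lipschitz function of independent Ginibre matrices, and $\|b_i\|$ has bounded conditional moments of each order. Take independent labels $y_i\sim\mathcal N(0,I/n)$.

For a small constant $s>0$, we use two designs:

$$\begin{aligned}\text{(I)}&\quad X_i=sb_i,&&e=b_0,&&d_i=b_i;\\ \text{(II)}&\quad X_i=\big[\,s(b_i+n^2G),\ \rho I\,\big],&&e=b_0-\bar b,&&d_i=b_i-\bar b.\end{aligned}$$

Bars denote averages over sessions $1,\dots,M$. The matrix $G$ is an independent Ginibre matrix that is included in the latent variable, and $\rho$ is a large number. For small $s$, every conditional session law lies in $\mathcal P_n(2)$.

Put $V=\sum_{i=1}^Md_i^\top d_i$ and $\theta=s^2/(M\lambda)$. In design (I), averaging over the labels shows that the prior mean of $R_M$ is

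$$1+\theta^2\,\mathbb E\operatorname{tr}\big[e^\top e\,V(1+\theta V)^{-2}\big].\tag{12}$$

In design (II), let $w$ denote the first block of weights. Minimizing over the second block leaves the loss

$$\frac1M\sum_{i=1}^M\|y_i-\bar y-sd_iw\|^2+\lambda\|w\|^2+\frac{\lambda}{\rho^2+\lambda}\|\bar y-s(\bar b+n^2G)w\|^2.$$

As $\rho\to\infty$, the test residual therefore converges to

$$y_0-\bar y-s\,e\Big(\frac{s^2V}{M}+\lambda\Big)^{-1}\frac sM\sum_{i=1}^Md_i^\top y_i.$$

Given the $b_i$, the vector $y_0-\bar y$ is independent of $\sum_id_i^\top y_i$, because $\sum_id_i=0$. By (10) and dominated convergence, we can choose $\rho=\rho_n$, the same for both priors, so that the prior mean of $R_M$ equals (12) plus $1/M+o(1)$.

Write $u_j=\mathbb E\operatorname{tr}[e^\top eV^j]$. For $x\ge0$ we have $|x(1+\theta x)^{-2}-x+2\theta x^2|\le3\theta^2x^3$. In either design, the prior mean of $R_M$ is thus

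$$\text{const}+\theta^2u_1-2\theta^3u_2+O(\theta^4)+o(1),\tag{13}$$

where the $O(\theta^4)$ term is uniform in $n$.

Finally, design (II) hides the common part of the observed $b_i$. Shifting $n^2G$ by a fixed matrix $b$ changes its law by at most $\sqrt n\,\|b\|_F/n^2\le\|b\|/n$ in total variation. Apply this conditionally with $b=b_1$. Up to $O(1/n)$, the law of the data is then determined by the law of the differences $(b_i-b_1)_{i\le m}$.

### C.2 One and two sessions

Let $K$ have uniformly random eigenvectors. Give it the eigenvalues $1/2$ and $3/2$, each with multiplicity $\lfloor n/2\rfloor$, and an eigenvalue $1$ if $n$ is odd. With independent Ginibre matrices $Z_i$, compare

$$b_i=K^{1/2}Z_i\qquad\text{and}\qquad b_i=Z_iK^{1/2}.$$

The law of $K^{1/2}Z_1$ is invariant under left and right orthogonal multiplication. By the singular value decomposition, it is also invariant under transposition. Hence $b_1$ has the same law under the two priors. So does $b_2-b_1$, which is distributed as $\sqrt2\,b_1$.

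The matrix $\Sigma=\mathbb E[b_i^\top b_i\mid K]$ equals $I$ in the first model and $K$ in the second. Thus $\operatorname{tr}\Sigma^2$ tends to $1$ and $5/4$, respectively.

For $m=1$, use design (I), which is centered Gaussian given $K$. Here $u_1=M\operatorname{tr}\Sigma^2$.

For $m=2$, use design (II). Given $K$, the matrix $e$ is independent of the $d_i$, so $u_1=(1+1/M)(M-1)\operatorname{tr}\Sigma^2$.

In both cases, (13) separates the prior means once $s$ is small enough.

### C.3 An identity for three matrices

For a finite family $\mathbf k=(k_i)$ of real square matrices, put $S_i=k_ik_i^\top$ and $S=\sum_iS_i$. Define

$$\Phi(\mathbf k)=2\operatorname{Tr}S^3-9\operatorname{Tr}\Big(S\sum_iS_i^2\Big),\qquad\Psi(\mathbf k)=\Phi(\mathbf k)-\Phi(\mathbf k^\top),$$

where $\mathbf k^\top=(k_i^\top)$.

**Lemma C.1.** If $k_1+k_2+k_3=0$, then $\Psi(k_1,k_2,k_3)=0$.

*Proof.* Let $q$ be a primitive cube root of unity. There is a complex matrix $A$ with $k_j=q^jA+q^{-j}\bar A$, where the bar now denotes entrywise conjugation. Put $U=AA^*$ and $B=AA^\top$. Then $S_j=U+\bar U+q^{2j}B+q^{-2j}B^*$, so

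$$S=3(U+\bar U),\qquad\sum_jS_j^2=3\big[(U+\bar U)^2+BB^*+B^*B\big].$$

Substitution gives

$$\begin{aligned}-\tfrac1{54}\Phi(\mathbf k)&=\operatorname{Tr}U^3+3\operatorname{Tr}UB^*B+3\operatorname{Tr}U^2\bar U+3\operatorname{Tr}UBB^*\\&=\|AA^*A\|_F^2+3\|AA^\top A\|_F^2+3\|AA^*\bar A\|_F^2+3\|A^*AA^\top\|_F^2.\end{aligned}$$

Transposing the $k_j$ replaces $A$ by $A^\top$. This fixes the first two terms and exchanges the last two. ∎

### C.4 Three sessions

We construct a path of priors whose derivative is the differential operator $\Psi(\partial)$. Here $\partial_i$ is the matrix of partial derivatives with respect to the $i$th matrix argument.

**Construction.** Let $\chi:\mathbb R\to[-1/2,1/2]$ be smooth and compactly supported, with $\chi(x)=x$ for $|x|\le1/4$. For symmetric $H$, put $\mathcal S(H)=(I+\chi(H))^{1/2}$. Write $\operatorname{sym}(Y)=(Y+Y^\top)/2$, and fix $\varepsilon=1/200$.

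For $|t|\le1/2$, let $\zeta,\zeta'$ be jointly Gaussian. Each is distributed as the symmetric part of a Ginibre matrix, and corresponding coordinates have correlation $t$. With independent Ginibre matrices $Z',Z_i',Z_i$, define

$$\xi=\operatorname{sym}\big(\mathcal S(2\varepsilon\zeta')Z'\big),\qquad\xi_i=\operatorname{sym}\big(\mathcal S(-9\varepsilon\zeta')Z_i'\big),\qquad h_i=\mathcal S\big(\varepsilon(\zeta+\xi+\xi_i)\big)Z_i.$$

Let $(\tilde h_i)$ be an independent copy of this construction with parameter $-t$. With further independent Ginibre matrices $g_i$, put

$$b_i=g_i+h_i+\tilde h_i^\top.$$

The latent variable consists of $\zeta,\zeta',\xi$ and their counterparts in the second copy.

To meet the Lipschitz requirement of C.1, we project $Z_i$ and $\tilde Z_i$ onto the operator-norm ball of radius $3$. This changes the joint law, and the moments $u_j$, by $O(e^{-cn})$. We may therefore omit the projection in the calculations below.

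**The derivative in $t$.** Let $F$ be a smooth function of $M+1$ matrices. Suppose that its derivatives of each order are bounded by a polynomial in $n$ and in the Frobenius norms of the arguments. Write $\doteq$ for equality up to $O(e^{-cn})$, uniformly in $t$. With $F$ evaluated at $(h_i+\tilde h_i^\top)_i$, we claim that

$$\frac d{dt}\mathbb EF\doteq\frac{\varepsilon^4}{16n^5}\,\mathbb E\big[\Psi(\partial)F\big].\tag{14}$$

We use Price's formula [23]: the derivative of a Gaussian expectation with respect to the covariance is half the expected Hessian. For $\|H\|<1/4$ and a Ginibre matrix $Z$, it gives

$$\nabla_H\,\mathbb Ef(\mathcal S(H)Z)=\frac1{2n}\,\mathbb E\big[(\partial\partial^\top f)(\mathcal S(H)Z)\big],\tag{15}$$

where $\nabla_H$ is the gradient on symmetric matrices.

First hold the law of $(\tilde h_i)$ fixed, and define

$$\begin{aligned}U_1(H_0,\dots,H_M)&=\mathbb E\,F\big((\mathcal S(H_i)Z_i+\tilde h_i^\top)_i\big),\\ U_2(\zeta,H,H')&=\mathbb E\,U_1\Big(\big(\varepsilon[\zeta+\operatorname{sym}(\mathcal S(H)Z')+\operatorname{sym}(\mathcal S(H')Z_i')]\big)_i\Big).\end{aligned}$$

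Fourier inversion for $\chi$ shows that the map $H\mapsto\chi(H)$ has bounded derivatives of every order. By Price's formula, the derivatives of $U_1$ and $U_2$ of each fixed order are therefore bounded everywhere by a polynomial in $n$.

When all the Gaussian matrices have norm at most $3$, every argument of $\mathcal S$ in the construction has norm less than $1/4$. The complementary event has exponentially small probability. We may therefore apply (15), and its derivatives, at a cost of $O(e^{-cn})$.

Put $D_i=\nabla_{H_i}$ and $D=\sum_iD_i$. Differentiating $U_2$ in $\zeta$ inserts the operator $\varepsilon D$. By (15), differentiating in $H$ inserts $\varepsilon^2D^2/2n$, and differentiating in $H'$ inserts $\varepsilon^2\sum_iD_i^2/2n$. Price's formula for the pair $(\zeta,\zeta')$ now gives

$$\begin{aligned}\frac d{dt}\mathbb E\,U_2(\zeta,2\varepsilon\zeta',-9\varepsilon\zeta')&=\frac1n\,\mathbb E\operatorname{Tr}\big[\nabla_\zeta(2\varepsilon\nabla_H-9\varepsilon\nabla_{H'})\big]U_2\\&\doteq\frac{\varepsilon^4}{2n^2}\,\mathbb E\operatorname{Tr}\Big[D\Big(2D^2-9\sum_iD_i^2\Big)\Big]U_1\\&\doteq\frac{\varepsilon^4}{16n^5}\,\mathbb E\big[\Phi(\partial)F\big].\end{aligned}$$

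In the last step, (15) replaces each $D_i$ by $\partial_i\partial_i^\top/2n$. The second copy is transposed and has parameter $-t$, so it contributes $-\Phi(\partial^\top)$ with the same prefactor. This proves (14).

**The data do not reveal $t$.** Let $f$ be a measurable function of $(b_2-b_1,b_3-b_1)$ with $|f|\le1$. Let $F$ be its average over $g_1,g_2,g_3$. The partial derivatives of $F$ of order $p$ are bounded by $C_pn^{p/2}$, uniformly in $f$.

The function $F$ depends on three matrices only, and it is invariant under their common translation. On such functions $\partial_3=-\partial_1-\partial_2$, so Lemma C.1 gives $\Psi(\partial)F=0$. By (14), the laws of the differences at $t=\pm1/2$ are within $O(e^{-cn})$ in total variation. By C.1, the two laws of three sessions from design (II) are within $O(1/n)$.

**The risk depends on $t$.** Averaging a polynomial over the $g_i$ does not change its terms of top degree. The operator $\Psi(\partial)$ is homogeneous of order six, and $u_1$ is the mean of a polynomial of degree four. Hence $du_1/dt\doteq0$.

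For $u_2$, write

$$\operatorname{Tr}[e^\top eV^2]=\operatorname{Tr}\prod_{\alpha=1}^3\Big(\sum_{i,j=0}^M(\Pi_\alpha)_{ij}\,b_i^\top b_j\Big).$$

Here $\Pi_1=\nu\nu^\top$ with $\nu=(1,-1/M,\dots,-1/M)$. The matrices $\Pi_2=\Pi_3$ equal the orthogonal projection onto the vectors that are supported on $\{1,\dots,M\}$ and sum to zero.

Applying a trace of six derivatives to this polynomial gives a sum over bijections between derivatives and factors. Each bijection is weighted by $n$ to the number of free row and column indices. The maximal weight $n^6$ occurs exactly when the bijection preserves the three pairs that share a row index and the three pairs that share a column index. There are six such bijections, one for each ordering $(\alpha,\beta,\gamma)$ of $(1,2,3)$.

The coefficients of $n^6$ are therefore

$$\begin{aligned}\Phi(\partial):&\quad\sum_{(\alpha,\beta,\gamma)}\Big[2\operatorname{Tr}(\Pi_\alpha\Pi_\beta\Pi_\gamma)-9\sum_j(\Pi_\alpha\Pi_\beta)_{jj}(\Pi_\gamma)_{jj}\Big],\\ \Phi(\partial^\top):&\quad\sum_{(\alpha,\beta,\gamma)}\Big[2\operatorname{Tr}\Pi_\alpha\operatorname{Tr}\Pi_\beta\operatorname{Tr}\Pi_\gamma-9\operatorname{Tr}\Pi_\alpha\sum_j(\Pi_\beta)_{jj}(\Pi_\gamma)_{jj}\Big].\end{aligned}$$

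We have $\Pi_1\Pi_2=0$, $\operatorname{Tr}\Pi_1=(M+1)/M$ and $\operatorname{Tr}\Pi_2=M-1$. Also,

$$\sum_j(\Pi_1)_{jj}(\Pi_2)_{jj}=\frac{M-1}{M^2},\qquad\sum_j(\Pi_2)_{jj}^2=\frac{(M-1)^2}{M}.$$

The two coefficients thus equal $-18(M-1)/M^2$ and $6(M-1)^2(2M^2-M-9)/M^2$. Substituting their difference into (14) gives, uniformly in $t$,

$$\frac{du_2}{dt}=-\frac{3\varepsilon^4}{8}\cdot\frac{(M-1)(M-2)(M+2)(2M-3)}{M^2}+O(1/n).$$

The leading term vanishes for $M=1,2$, as it must, since three sessions allow those risks to be estimated by holding one out. It is nonzero for every $M\ge3$.

Between $t=-1/2$ and $t=1/2$, the moment $u_1$ therefore changes by $o(1)$, while $u_2$ changes by a nonzero constant plus $o(1)$. For sufficiently small fixed $s$, (13) separates the two prior means of $R_M$. This completes the proof of Theorem IV.3. ∎

## References

[1] A. Atanasov, J. A. Zavatone-Veth and C. Pehlevan, Risk and cross validation in ridge regression with correlated samples, arXiv:2408.04607.

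[2] G. Golub, M. Heath and G. Wahba, Generalized cross-validation as a method for choosing a good ridge parameter, *Technometrics* (1979).

[3] P. Patil, Y. Wei, A. Rinaldo and R. Tibshirani, Uniform consistency of cross-validation estimators for high-dimensional ridge regression, *AISTATS* (2021).

[4] K. Luo, Y. Li and P. Sur, ROTI-GCV: Generalized cross-validation for right-rotationally invariant data, arXiv:2406.11666.

[5] B. Moniri and H. Hassani, Asymptotics of linear regression with linearly dependent data, arXiv:2412.03702.

[6] S. Lahiry and D. Tieplova, Inference in high-dimensional time series regression models, arXiv:2611.39476.

[7] A. Rabinowicz and S. Rosset, Cross-validation for correlated data, *J. Amer. Statist. Assoc.* (2022).

[8] P. Burman, E. Chow and D. Nolan, A cross-validatory method for dependent data, *Biometrika* (1994).

[9] K. Rahnama Rad and A. Maleki, A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation, *J. R. Stat. Soc. B* (2020).

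[10] D. Shlyakhtenko, Random Gaussian band matrices and freeness with amalgamation, *Int. Math. Res. Not.* (1996).

[11] A. Bandeira, M. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, arXiv:2108.06312.

[12] T. Brailovskaya and R. van Handel, Universality and sharp matrix concentration inequalities, arXiv:2201.05142.

[13] V. F. R. Jones, Index for subfactors, *Invent. Math.* (1983).

[14] T. Banica and B. Collins, Integration over compact quantum groups, *Publ. RIMS* (2007); Integration over quantum permutation groups, *J. Funct. Anal.* (2007).

[15] C. Köstler and R. Speicher, A noncommutative de Finetti theorem: invariance under quantum permutations is equivalent to freeness with amalgamation, arXiv:0807.0677.

[16] W. Kong and G. Valiant, Spectrum estimation from samples, *Ann. Statist.* (2017).

[17] B. Efron, Are a set of microarrays independent of each other?, *Ann. Appl. Stat.* (2009).

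[18] R. Speicher, Combinatorial theory of the free product with amalgamation and operator-valued free probability theory, *Mem. Amer. Math. Soc.* (1998).

[19] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS (2001).

[20] T. Courtade, M. Fathi and A. Pananjady, Existence of Stein kernels under a spectral gap, and discrepancy bounds, *Ann. Inst. H. Poincaré Probab. Statist.* (2019).

[21] I. Frenkel and M. Khovanov, Canonical bases in tensor products and graphical calculus for $U_q(\mathfrak{sl}_2)$, *Duke Math. J.* (1997).

[22] V. Kodiyalam and V. S. Sunder, Temperley–Lieb and non-crossing partition planar algebras, *Contemp. Math.* (2008).

[23] R. Price, A useful theorem for nonlinear devices having Gaussian inputs, *IRE Trans. Inform. Theory* (1958).
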